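\documentclass{article}
\usepackage[round,comma]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}

\def \R {\mathbb{R}}
\def \E {\mathrm{E}}
\def \Mh {\widehat{M}}
\def \Wh {\widehat{W}}
\def \Mb {\bar{M}}
\def \Nb {\bar{N}}
\def \Rt {\mathcal{R}}
\def \Tt {\mathcal{T}}
\def \Pt {\mathcal{P}}
\def \eps {\epsilon}

\title{Matrix Completion and CUR Approximation at the Numerical Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\section{Introduction}

Matrix completion recovers a matrix $M\in\R^{n\times m}$, $n\geq m$, from a small number of its entries. If $M$ has rank $r$ and incoherence $\mu$, then $O(\mu rn\log^2 n)$ random entries suffice~\citep{candes09,gross11,chen15}, and one logarithm was recently removed~\citep{yan26}. Most matrices that arise from data, however, have full rank. For these, \citet{jin14} proposed to replace the rank by the \emph{numerical rank}
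\[
r_\tau=\sum_{i=1}^m\frac{\sigma_i^2}{\sigma_i^2+\tau^2},
\]
where $\sigma_i$ are the singular values of $M$, and they introduced a matching incoherence measure $\mu_\tau$. Assuming that $\mu_\tau r_\tau$ is small at $\tau=\sigma_r$ and that $\sigma_r\geq\sqrt2\sigma_{r+1}$, they state for their CUR algorithm the bound
\begin{equation}
\|M-\Mh\|_2=\tilde O(n^{1/3}\sigma_{r+1})\quad\mbox{from $\tilde O(n^{4/3})$ entries.}\label{eqn:old}
\end{equation}
In the later version by \citet{xu15}, the error bound has an additional factor $\sqrt{mn}$, and reducing the number of entries is posed as an open question.

Both the error and the sample size in (\ref{eqn:old}) lose a power of $n$. It therefore remains unclear whether the numerical rank can really take the place of the rank. In this work we show that it can, for every matrix and every $\tau>0$, with no assumption on an eigengap or on the condition number.
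\begin{itemize}
\item A polynomial time algorithm achieves $\|M-\Mh\|_2\leq7\tau$ from $O(kn\log^2n)$ uniformly sampled entries, where $k=\max(2,\mu_\tau r_\tau)$. If entries are sampled according to the ridge leverage scores, $O((r_\tau+1)n\log^2n)$ entries suffice without any incoherence (Theorem~\ref{thm:main}).
\item A CUR approximation built from $O(k\log k)$ uniformly sampled rows and columns achieves error $O(\tau)$ (Theorem~\ref{thm:cur}). When $k$ and $\sigma_r/\sigma_{r+1}$ are bounded, this replaces (\ref{eqn:old}) by error $O(\sigma_{r+1})$ from $O(n)$ entries.
\item For every profile of singular values with $\sigma_1\geq\tau$ and $r_\tau\geq2$, every algorithm, adaptive or not, needs $\Omega(r_\tau n)$ entries to reach error $c\tau$ on the incoherent matrices whose singular values lie below that profile (Theorem~\ref{thm:lower}).
\end{itemize}
Thus, for incoherent matrices and up to logarithms, the number of entries per row needed for spectral error $\tau$ is the numerical rank at $\tau$.

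Two limiting cases of the first result were known. As $\tau\to0$, it becomes the exact completion theorem of \citet{cbsw15}. If $r_\tau$ is replaced by its upper bound $\|M\|_F^2/\tau^2$, it becomes, up to a logarithm, the bound for entrywise sparsification~\citep{achlioptas07,drineas11}. The difference between the two quantities is substantial. For $\sigma_i=i^{-\alpha}$ with $\alpha>1/2$, a budget of $d$ entries per row gives error $\tilde O(d^{-1/2})$ by sparsification and $\tilde O(d^{-\alpha})$ by Theorem~\ref{thm:main}. Bounds for nearly low rank matrices such as those of \citet{negahban12} contain a term proportional to the largest entry of $M$. Guarantees that treat the tail as noise pay higher powers of the rank. \citet{hardt14} bound the spectral error using about $nr^9$ entries, with further dependence on an eigengap and on the entries of the tail. \citet{chen20} use about $nr^2$ entries, independent noise and a bounded condition number. \citet{kelner23} use $nr^{2+o(1)}$ entries and lose a factor $r^{1.5+o(1)}$ in Frobenius norm. For uniformly sampled CUR, the spectral bounds of \citet{chiu13} lose a factor depending on the dimension. Sample sizes proportional to $r_\tau$ are known for Nystr\"om approximation and column sampling~\citep{bach13,alaoui15,cohen17}, where $M$ is positive semidefinite or can be read in full.

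Our method draws on several earlier ideas. Thresholding a corrected estimate at decreasing levels on fresh samples is used for matrices of exactly low rank by \citet{cai26}, following the stagewise methods of \citet{netrapalli14} and \citet{jain15}. The last two papers also expand eigenvectors in powers of the perturbation. Weighted row and column norms come from \citet{cbsw15}, the golfing scheme from \citet{gross11}, and the stability argument for the trace norm from \citet{candes10}. Clipping~\citep{minsker18} and leave-one-out arguments~\citep{abbe20} are standard tools. The new point is that, once the residual is clipped, a bound on its row and column norms alone reproduces itself at half the scale. This holds wherever the threshold falls in the spectrum, so the iteration never has to separate a low rank signal from noise.

\section{Algorithm and Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and trace norms, and $Y_{i,*}$ for the $i$th row of $Y$. The letters $c,c_1,c_2,\ldots$ denote positive absolute constants, which we do not optimize. Let $D=n+m$ and fix $\tau>0$. The ridge leverage scores, or simply \emph{scores}, of the rows and columns of $M$ are
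\[
\ell_i=[MM^\top(MM^\top+\tau^2I)^{-1}]_{i,i},\qquad \ell'_j=[M^\top M(M^\top M+\tau^2I)^{-1}]_{j,j}.
\]
Each family sums to $r_\tau$. We define $\mu_\tau$ by $\mu_\tau r_\tau=\max(\max_in\ell_i,\max_jm\ell'_j)$. With $\tau^2=mn\lambda$, the quantities $r_\tau$ and $\mu_\tau$ correspond to $r(M,\lambda)$ and $\mu(\lambda)$ of \citet{jin14}. Solving a ridge regression shows that
\begin{equation}
\ell_i=\min_{x\in\R^n}\ |x|^2+\tau^{-2}|M^\top(e_i-x)|^2,\label{eqn:var}
\end{equation}
and similarly for columns. Hence $\ell_i$ is at most the ordinary leverage score, and at most $|M_{i,*}|^2/\tau^2$. Also, dividing $\tau$ by $a\geq1$ multiplies the scores by at most $a^2$. Constants in the error can therefore be traded for constants in the sample size.

Let $w_i\geq\ell_i$ and $w'_j\geq\ell'_j$ be positive weights. Both algorithms use two operations. The map $\Tt_\sigma$ sets to zero all singular values that are at most $\sigma$. The map $\psi_\eps$ clips entry $(i,j)$ to the interval $[-\theta_{i,j},\theta_{i,j}]$, where
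\[
\theta_{i,j}=1024\,\eps\sqrt{w_iw'_j}.
\]

\paragraph{Algorithm 1 (sampled entries)} The inputs are $\tau$, weights in $[1/D,1]$, and a confidence parameter $t\geq1$. Set
\[
T=\lceil2\log_2D\rceil,\qquad\gamma=10^4(t+8\log D),\qquad q_{i,j}=\min(1,\gamma(w_i+w'_j)).
\]
The observed set $\Omega$ contains each $(i,j)$ independently with a known probability
\begin{equation}
p_{i,j}\geq\min\left(1,2T\gamma(w_i+w'_j)\right).\label{eqn:p}
\end{equation}
From $\Omega$ we generate independent sets $\Omega_1,\ldots,\Omega_{2T}\subseteq\Omega$, each containing $(i,j)$ independently with probability $q_{i,j}$. To do so, keep an observed entry with probability $(1-(1-q_{i,j})^{2T})/p_{i,j}\leq1$, and draw its $2T$ membership indicators conditionally on their not all being zero. Define $[\Rt_s(Y)]_{i,j}=Y_{i,j}/q_{i,j}$ for $(i,j)\in\Omega_s$, and $0$ otherwise.

Let $X_0$ be a feasible point, optimal up to an additive $\tau$, of the convex problem
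\begin{equation}
\min\|X\|_*\quad\mbox{subject to}\quad X_{i,j}=M_{i,j}\ \mbox{ for }(i,j)\in\Omega_{T+1}\cup\dots\cup\Omega_{2T}.\label{eqn:init}
\end{equation}
For $s=1,\ldots,T$, set $\eps_s=2^{T-s}\tau$ and
\begin{equation}
X_s=\Tt_{6\eps_s}\big(X_{s-1}+\Rt_s(\psi_{\eps_s}(M-X_{s-1}))\big).\label{eqn:iter}
\end{equation}
The output is $\Mh=X_T$.

\paragraph{Algorithm 2 (sampled rows and columns)} The inputs are $\tau$, a number $k\geq\max(2,\mu_\tau r_\tau)$, and $d$. Draw row indices $i_1,\ldots,i_d$ and column indices $j_1,\ldots,j_d$ independently and uniformly. Set
\[
S_1=\sqrt{n/d}\,(e_{i_1},\ldots,e_{i_d}),\qquad S_2=\sqrt{m/d}\,(e_{j_1},\ldots,e_{j_d}),
\]
and observe $C=MS_2$, $R=S_1^\top M$ and $W=S_1^\top MS_2$. Give every row and column of $W$ the weight $4k/d$. Let $s_0\geq0$ be the least integer with $2^{s_0+4}\tau\geq\sqrt d\,(\|W\|_2+2\sqrt n\,\tau)$. Starting from $X=0\in\R^{d\times d}$, repeat
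\begin{equation}
X\leftarrow\Tt_{6\eps}\big(X+\psi_\eps(W-X)\big)\qquad\mbox{for }\eps=2^{s_0+4}\tau,\ 2^{s_0+3}\tau,\ \ldots,\ 16\tau.\label{eqn:clean}
\end{equation}
Call the result $\Wh$. The output is $\Mh=C\Wh^\dagger R$.

\medskip
Both algorithms run in time polynomial in the dimensions and in $\log(2+\sigma_1/\tau)$. The analysis needs some more notation. For $Y\in\R^{n\times m}$, let
\[
\bar Y=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}\in\R^{D\times D},
\]
and put $w_{n+j}=w'_j$. For a matrix $Y$ with $D$ rows, define $|Y|_w=\max_i|Y_{i,*}|/\sqrt{w_i}$. Then $|YY'|_w\leq|Y|_w\|Y'\|_2$. For $Y\in\R^{n\times m}$, define $\|Y\|_w=|\bar Y|_w$, which controls all rows and all columns of $Y$. Let
\[
H=(\Mb^2+\tau^2I)^{1/2},\qquad A=\Mb H^{-1}.
\]
The squared row norms of $A$ are exactly the scores. Therefore
\begin{equation}
\Mb=AH,\qquad|A|_w\leq1,\qquad\|A\|_2\leq1,\qquad\|HY\|_2\leq\|\Mb Y\|_2+\tau\|Y\|_2.\label{eqn:AH}
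\end{equation}
Finally, write $M=L+F$, where $L=\Tt_\tau(M)$ has compact singular value decomposition $U\Sigma V^\top$. Comparing singular values term by term gives
\begin{equation}
\mbox{rank}(L)\leq2r_\tau,\qquad\|F\|_2\leq\tau,\qquad|U_{i,*}|^2\leq2\ell_i,\qquad|F_{i,*}|^2\leq2\tau^2\ell_i,\label{eqn:split}
\end{equation}
and the same bounds hold for the rows of $V$ and the columns of $F$ with $\ell'_j$.

\section{Supporting Theorems}

We use the following concentration results.

\begin{thm}[\citealp{tropp15}, Theorem 6.1.1]\label{thm:bern}
Let $Z_a$ be independent centered $d_1\times d_2$ random matrices with $\|Z_a\|_2\leq B$, $\|\sum_a\E Z_aZ_a^\top\|_2\leq v$ and $\|\sum_a\E Z_a^\top Z_a\|_2\leq v$. Then
\[
\Pr\Big\{\Big\|\sum_aZ_a\Big\|_2\geq x\Big\}\leq(d_1+d_2)\exp\left(-\frac{x^2/2}{v+Bx/3}\right).
\]
\end{thm}

\begin{thm}[\citealp{tropp15}, Theorem 7.2.1]\label{thm:intr}
Let $z_1,\ldots,z_d$ be independent random vectors of any dimension. Suppose $\|\sum_a\E z_az_a^\top\|_2\leq\rho^2$ and $|z_a|^2\leq b\rho^2$, where $b\leq1$. Then
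\[
\Pr\{\|(z_1,\ldots,z_d)\|_2\geq2\rho\}\leq2(1+db)e^{-2/b}.
\]
\end{thm}
To obtain this form, raise the top eigenvalue of $\sum_a\E z_az_a^\top$ to $\rho^2$. The resulting upper bound has intrinsic dimension at most $1+db$, and $e^3/4^4\leq e^{-2}$.

\begin{thm}[\citealp{vershynin18}, Theorem 4.4.5]\label{thm:norm}
If a matrix with at most $n$ rows and at most $n$ columns has independent centered entries bounded by $2$, then its spectral norm is at most $c_1\sqrt n$ with probability at least $0.9$.
\end{thm}

We also use the scalar Chernoff bound: a sum of independent variables in $[0,B]$ whose mean is at most $\nu$ exceeds $2\nu$ with probability at most $e^{-\nu/(3B)}$.

\section{Recovering a Full Rank Matrix from Sampled Entries}

\subsection{Main Result}

The analysis has three steps. We first identify the perturbations that thresholding removes. We then show that clipped sampling produces such a perturbation. Last, we show that $X_0$ is within a polynomial factor of the target accuracy.

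Call $N\in\R^{n\times m}$ \emph{$\eps$-admissible} for $M$ if
\[
\|N\|_2\leq\eps\qquad\mbox{and}\qquad|\Nb^aA|_w\leq(3\eps)^a\ \mbox{ for all integers }a\geq1.
\]
The first theorem is deterministic. It holds for any matrix and any positive weights that dominate its scores.

\begin{thm}\label{thm:threshold}
Let $\eps\geq\tau$, let $N$ be $\eps$-admissible for $M$, and let $X=\Tt_{6\eps}(M+N)$. Then
\[
\|M-X\|_2\leq7\eps,\qquad\|M-X\|_w\leq16\eps,\qquad\mbox{\rm rank}(X)\leq2r_\tau.
\]
\end{thm}

The next two theorems concern Algorithm 1. We write $\delta=2De^{-\gamma/10^4}$.

\begin{thm}\label{thm:sample}
Let $E$ be a fixed matrix with $\|E\|_w\leq32\eps$, and let $N=\Rt_s(\psi_\eps(E))-E$.
\begin{itemize}
\item[(i)] With probability at least $1-\delta$, we have $\|N\|_2\leq\eps$.
\item[(ii)] Let $i\in[D]$, and let $Y\in\R^{D\times D}$ be independent of the sampling indicators in row $i$ of $\Nb$. With probability at least $1-\delta$, we have $|\Nb_{i,*}Y|\leq\eps\sqrt{w_i}\,|Y|_w$.
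\item[(iii)] With probability at least $1-2D^2\delta$, the matrix $N$ is $\eps$-admissible for $M$.
\end{itemize}
\end{thm}

\begin{thm}\label{thm:init}
With probability at least $1-3TD\delta$, we have $\|M-X_0\|_w\leq6D^2\tau$.
\end{thm}

Together these give the main theorem.

\begin{thm}\label{thm:main}
Let $M$ be any matrix and let $\tau>0$. Suppose the weights dominate the scores and (\ref{eqn:p}) holds. With probability at least $1-e^{-t}$, Algorithm 1 returns a matrix of rank at most $2r_\tau$ with
\[
\|M-\Mh\|_2\leq7\tau\qquad\mbox{and}\qquad\|M-\Mh\|_w\leq16\tau.
\]
In particular, for $t=O(\log n)$, the expected number of observed entries can be taken to be
\begin{itemize}
\item[(a)] $O(kn\log^2n)$ under uniform sampling, where $k=\max(2,\mu_\tau r_\tau)$;
\item[(b)] $O((r_\tau+1)n\log^2n)$ under sampling according to the scores.
\end{itemize}
\end{thm}
\begin{proof}
By Theorem~\ref{thm:init}, $\|M-X_0\|_w\leq2^{T+4}\tau=32\eps_1$. Suppose $\|M-X_{s-1}\|_w\leq32\eps_s$. The matrix $E=M-X_{s-1}$ is independent of $\Omega_s$, and the argument of $\Tt_{6\eps_s}$ in (\ref{eqn:iter}) is $M+N$ with $N$ as in Theorem~\ref{thm:sample}. Theorems~\ref{thm:sample} and~\ref{thm:threshold} give $\|M-X_s\|_2\leq7\eps_s$ and $\|M-X_s\|_w\leq16\eps_s$. The latter is the hypothesis for the next round, and $\eps_T=\tau$. The total failure probability is at most $3TD\delta+2TD^2\delta\leq D^8e^{-\gamma/10^4}=e^{-t}$.

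For (a), take all weights equal to $\min(1,k/m)$. For (b), take each weight to be the larger of the score and $1/D$, so that $\sum_{i,j}(w_i+w'_j)\leq D(r_\tau+1)$.
\end{proof}

The theorem also covers noisy matrix completion, with arbitrary noise that is fixed before sampling.

\begin{cor}
Let $M=M_0+Z$, where $M_0$ has rank $r\geq1$ and all its row and column leverage scores are at most $\mu r/m$. Suppose $\|Z\|_2\leq\zeta$ and every row and column of $Z$ has norm at most $\rho$, where $\zeta,\rho>0$ are known. Under uniform sampling with $p\geq c_2\mu r\log^2(D)/m$, Algorithm 1 achieves, with probability at least $1-D^{-2}$,
\[
\|\Mh-M_0\|_2=O\big(\zeta+\rho\log D/\sqrt p\big).
\]
\end{cor}
\begin{proof}
Take $t=2\log D$, $\omega=p/(8T\gamma)\geq\mu r/m$ and $\tau=\zeta+\rho/\sqrt\omega$. In (\ref{eqn:var}), let $x$ be the projection of $e_i$ on the column space of $M_0$. Then $|x|^2\leq\omega$ and $|M^\top(e_i-x)|\leq\rho+\zeta\sqrt\omega=\tau\sqrt\omega$. Hence $\ell_i\leq2\omega$, and likewise $\ell'_j\leq2\omega$. Apply Theorem~\ref{thm:main} with all weights equal to $2\omega$.
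\end{proof}

\paragraph{Remark} The sample size in Theorem~\ref{thm:main} depends on $M$ and $\tau$ only through the scores. In particular, it contains no factor $\log(\sigma_1/\tau)$, and avoiding this factor is the only purpose of (\ref{eqn:init}). By Weyl's inequality, the best rank $r$ approximation of $\Mh$ is within $\sigma_{r+1}+14\tau$ of $M$, for all $r$ at once. In the special case of exactly low rank, the bound has one more logarithm than that of \citet{yan26}. We do not know whether it can be removed for general matrices.

\subsection{Detailed Proofs}

\subsubsection{Proof of Theorem~\ref{thm:threshold}}
Let $Z=M+N$. Then $\|M-X\|_2\leq\|N\|_2+\|Z-X\|_2\leq7\eps$. If $\sigma_i(Z)>6\eps$, then $\sigma_i(M)>\tau$, so the rank bound follows from (\ref{eqn:split}).

Let the columns of $Q$ be orthonormal eigenvectors of $\bar Z$ for all eigenvalues of absolute value above $6\eps$, and let $\Lambda$ be the diagonal matrix of these eigenvalues. Then $\bar X=\bar ZQQ^\top$, so
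\begin{equation}
\Mb-\bar X=\Mb(I-QQ^\top)-\Nb QQ^\top.\label{eqn:two}
\end{equation}
Since $\|\Mb(I-QQ^\top)\|_2\leq7\eps$, (\ref{eqn:AH}) bounds the first term by
\[
|\Mb(I-QQ^\top)|_w\leq\|H(I-QQ^\top)\|_2\leq7\eps+\tau\leq8\eps.
\]
For the second term, we start from $Q=\Mb Q\Lambda^{-1}+\Nb Q\Lambda^{-1}$. This gives $\|\Mb Q\Lambda^{-1}\|_2\leq7/6$, and hence $\|HQ\Lambda^{-1}\|_2\leq4/3$ by (\ref{eqn:AH}). Because $\|\Nb\|_2\|\Lambda^{-1}\|_2\leq1/6$, the same identity can be iterated to give
\[
\Nb Q=\sum_{a\geq0}\Nb^{a+1}\Mb Q\Lambda^{-a-1}=\sum_{a\geq0}(\Nb^{a+1}A)(HQ\Lambda^{-1})\Lambda^{-a}.
\]
By admissibility,
\[
|\Nb Q|_w\leq\frac43\sum_{a\geq0}\frac{(3\eps)^{a+1}}{(6\eps)^a}=8\eps.
\]
Substituting both bounds in (\ref{eqn:two}) gives $\|M-X\|_w\leq16\eps$.

\subsubsection{Proof of Theorem~\ref{thm:sample}}
In this proof, indices range over $[D]$. Write $N=N_0-B$, where
\[
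B=E-\psi_\eps(E),\qquad N_0=\Rt_s(\psi_\eps(E))-\psi_\eps(E).
\]
The matrix $B$ is deterministic. From $\max(|x|-\theta,0)\leq x^2/(4\theta)$ we get
\[
\sum_j|\bar B_{i,j}|\sqrt{w_j}\leq\frac{|\bar E_{i,*}|^2}{4096\,\eps\sqrt{w_i}}\leq\frac\eps4\sqrt{w_i}.
\]
Hence $|\bar BY|_w\leq(\eps/4)|Y|_w$ for every $Y$. The Schur test with the positive vector $(\sqrt{w_i})_i$ also gives $\|B\|_2\leq\eps/4$.

The entries of $N_0$ are independent and centered, and they vanish where the sampling probability is one. Therefore
\[
|[\Nb_0]_{i,j}|\leq\frac{1024\,\eps\sqrt{w_iw_j}}{\gamma(w_i+w_j)},\qquad\E[\Nb_0]_{i,j}^2\leq\frac{\bar E_{i,j}^2}{\gamma(w_i+w_j)}.
\]
For (i), view $N_0$ as the sum of its entries. For (ii), condition on $Y$, normalize it so that $|Y|_w=1$, and consider the sum $w_i^{-1/2}\sum_j[\Nb_0]_{i,j}Y_{j,*}$. In both sums, each term has norm at most $1024\eps/\gamma$, and the variance parameter is at most $1024\eps^2/\gamma$. By Theorem~\ref{thm:bern}, each sum has norm at most $\eps/2$ except with probability
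\[
2D\exp\left(-\frac{\gamma/8}{1024+1024/6}\right)\leq\delta.
\]
Adding the contribution of $B$ proves (i) and (ii).

We turn to (iii). Let $\Nb_{(i)}$ be $\Nb$ with row $i$ and column $i$ set to zero, and let $Y_{i,a}=\Nb_{(i)}^aA$. Define
\[
y_a=|\Nb^aA|_w,\qquad z_a=\max_i\frac{\|\Nb^aA-Y_{i,a}\|_2}{\sqrt{w_i}}.
\]
Choose, as a function of $Y_{i,a}$ alone, a decomposition $Y_{i,a}=Y'+Y''$ that minimizes $\sqrt{w_i}|Y'|_w+\|Y''\|_2$. Then $Y'$ is independent of the indicators in row $i$. With probability at least $1-2D^2\delta$, statement (i) holds and statement (ii) holds for this $Y'$, for all $i\in[D]$ and $0\leq a<D$. On this event,
\begin{equation}
|\Nb_{i,*}Y_{i,a}|\leq\eps\big(\sqrt{w_i}|Y'|_w+\|Y''\|_2\big)\leq\eps\sqrt{w_i}\,(y_a+z_a).\label{eqn:loo}
\end{equation}
The last step compares the minimizer with the decomposition $Y_{i,a}=\Nb^aA+(Y_{i,a}-\Nb^aA)$, and needs no independence.

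Row $i$ of $\Nb^{a+1}A$ equals $\Nb_{i,*}Y_{i,a}+\Nb_{i,*}(\Nb^aA-Y_{i,a})$. Thus (\ref{eqn:loo}) gives
\[
y_{a+1}\leq\eps(y_a+2z_a).
\]
Since $\Nb$ is symmetric with zero diagonal, we also have
\[
\Nb^{a+1}A-Y_{i,a+1}=\Nb(\Nb^aA-Y_{i,a})+e_i\Nb_{i,*}Y_{i,a}+\Nb e_ie_i^\top Y_{i,a}.
\]
The row $e_i^\top Y_{i,a}$ is zero for $a\geq1$, and has norm at most $\sqrt{w_i}$ for $a=0$. Hence
\[
z_{a+1}\leq\eps(y_a+2z_a)+\eps\mathbf 1_{\{a=0\}}.
\]
From $y_0\leq1$ and $z_0=0$ we get $y_1\leq\eps$ and $z_1\leq2\eps$. By induction, $y_a,z_a\leq(3\eps)^a$ for all $a\leq D$. For $a>D$, the bound $w_i\geq1/D$ gives $y_a\leq\sqrt D\,\eps^a\leq(3\eps)^a$ directly.

\subsubsection{Proof of Theorem~\ref{thm:init}}
Let $\Pt^\perp Y=(I-UU^\top)Y(I-VV^\top)$ and $\Pt Y=Y-\Pt^\perp Y$. Let $\Pi=\mbox{diag}(UU^\top,VV^\top)$. By (\ref{eqn:split}), $|\Pi|_w\leq\sqrt2$ and $\|UV^\top\|_w\leq\sqrt2$.

We first construct a dual certificate. Set $E_0=UV^\top$ and $\xi_s=8^{1-s}/16$. For $s=1,\ldots,T$, define
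\[
G_s=\Rt_{T+s}(\psi_{\xi_s}(E_{s-1})),\qquad N_s=G_s-E_{s-1},\qquad E_s=E_{s-1}-\Pt G_s=-\Pt N_s.
\]
Suppose $\|E_{s-1}\|_w\leq32\xi_s$, which holds for $s=1$. By parts (i) and (ii) of Theorem~\ref{thm:sample}, except with probability $2D\delta$ we have $\|N_s\|_2\leq\xi_s$ and $|\Nb_s\Pi|_w\leq\sqrt2\xi_s$. Since $-\bar E_s=\Pi\Nb_s(I-\Pi)+\Nb_s\Pi$, it follows that $\|E_s\|_w\leq2\sqrt2\xi_s\leq32\xi_{s+1}$.

The matrix $G=\sum_sG_s$ is supported on the entries constrained in (\ref{eqn:init}). It satisfies $\Pt G=UV^\top-E_T$ and
\begin{equation}
\|\Pt^\perp G\|_2\leq\sum_s\xi_s\leq\frac14,\qquad\|E_T\|_F\leq2\cdot8^{-T}\sqrt D\leq\frac1{4\sqrt D}.\label{eqn:cert}
\end{equation}

Next, (\ref{eqn:split}) gives $\|\Pt(e_ie_j^\top)\|_F^2\leq2(w_i+w'_j)$. The operator $\Pt\Rt_{T+1}\Pt-\Pt$ is therefore a sum of independent centered terms of norm at most $2/\gamma$, with variance parameter at most $2/\gamma$. By Theorem~\ref{thm:bern}, its norm is at most $1/2$ except with probability $D\delta$. Let $\Delta=X_0-M$. We have $\Pt\Delta=-\Pt^\perp\Delta$ on $\Omega_{T+1}$, and $q_{i,j}\geq2/D$. Hence
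\begin{equation}
\|\Pt\Delta\|_F^2\leq2\langle\Pt\Delta,\Rt_{T+1}\Pt\Delta\rangle\leq D\|\Pt^\perp\Delta\|_F^2.\label{eqn:inj}
\end{equation}
Since $\langle G,\Delta\rangle=0$, (\ref{eqn:cert}) and (\ref{eqn:inj}) give
\[
\langle UV^\top,\Delta\rangle=\langle E_T,\Pt\Delta\rangle-\langle\Pt^\perp G,\Pt^\perp\Delta\rangle\geq-\tfrac12\|\Pt^\perp\Delta\|_*.
\]
The matrix $M$ is feasible in (\ref{eqn:init}). Using the subgradient inequality for the trace norm at $L$, we get
\[
\|L\|_*+\|F\|_*+\tau\geq\|X_0\|_*\geq\|L+\Delta\|_*-\|F\|_*\geq\|L\|_*+\langle UV^\top,\Delta\rangle+\|\Pt^\perp\Delta\|_*-\|F\|_*.
\]
Thus $\|\Pt^\perp\Delta\|_*\leq4m\tau+2\tau\leq3D\tau$. By (\ref{eqn:inj}), $\|\Delta\|_F\leq6D^{3/2}\tau$, and so $\|\Delta\|_w\leq\sqrt D\|\Delta\|_F\leq6D^2\tau$.

\section{Recovering a Full Rank Matrix from Sampled Rows and Columns}

When whole rows and columns can be observed, the factors $\log n$ disappear. The difficulty is that a few large entries of the tail $F$ may fall in the intersection $W$, where they are magnified by the rescaling. The first theorem shows that this is the only difficulty. Throughout this section, $\eta=k/d$ and $W_0=S_1^\top LS_2$.

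\begin{thm}\label{thm:core}
If $d\geq c_3k(t+\log k)$ with $t\geq1$, the following hold with probability at least $1-e^{-t}$.
\begin{itemize}
\item[(i)] $U^\top S_1S_1^\top U\succeq I/2$ and $V^\top S_2S_2^\top V\succeq I/2$.
\item[(ii)] $\|S_1^\top F\|_2\leq2\tau$ and $\|FS_2\|_2\leq2\tau$.
\item[(iii)] $W=W_0+F_1+F_2$, where $\|F_1\|_2\leq8\tau$, every row and column of $F_1$ has norm at most $2\tau\sqrt\eta$, and every row and column of $F_2$ has at most $2^{-16}/\eta$ nonzero entries.
\end{itemize}
\end{thm}

Theorem~\ref{thm:threshold} now applies to $W_0$. No fresh samples are needed, so the number of rounds does not affect the sample size.

\begin{thm}\label{thm:clean}
On the event of Theorem~\ref{thm:core}, $\|\Wh-W_0\|_2\leq112\tau$ and $\|\Wh^\dagger\|_2\leq1/(96\tau)$.
\end{thm}

\begin{thm}\label{thm:cur}
Let $M$ be any matrix, let $\tau>0$ and $t\geq1$, and let $k\geq\max(2,\mu_\tau r_\tau)$. If $d\geq c_3k(t+\log k)$, then with probability at least $1-e^{-t}$,
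\[
\|M-C\Wh^\dagger R\|_2\leq1000\,\tau.
\]
\end{thm}
\begin{proof}
Let $P_1=U(S_1^\top U)^\dagger$ and $P_2=(V^\top S_2)^\dagger V^\top$. By Theorem~\ref{thm:core}(i), both have norm at most $\sqrt2$, and
\[
LS_2=P_1W_0,\qquad S_1^\top L=W_0P_2,\qquad L=P_1W_0P_2.
\]
Hence $C=P_1\Wh+\Delta_1$ and $R=\Wh P_2+\Delta_2$, where $\Delta_1$ and $\Delta_2$ have norm at most $(112\sqrt2+2)\tau\leq161\tau$. Expanding the product,
\[
C\Wh^\dagger R-M=P_1(\Wh-W_0)P_2+P_1\Wh\Wh^\dagger\Delta_2+\Delta_1\Wh^\dagger\Wh P_2+\Delta_1\Wh^\dagger\Delta_2-F.
\]
Its norm is at most $(224+2\sqrt2\cdot161+161^2/96+1)\tau\leq1000\tau$.
\end{proof}

\paragraph{Remark} For a matrix of rank $r$, \citet{jin14} require $d\geq7\mu r(t+\log r)$. Theorem~\ref{thm:cur} extends a condition of this form to all matrices. To compare with their full rank result, let $k_0=\max(2,\mu_{\sigma_r}r_{\sigma_r})$ and $t=O(\log d)$. Take $k=\Theta(d/\log d)$ as large as the theorem allows, and suppose $k\geq4k_0$. Both $\tau=\sigma_r\sqrt{k_0/k}$ and $\tau=\sigma_{r+1}\sqrt{2n/k}$ satisfy $\mu_\tau r_\tau\leq k$. For the first value this follows from (\ref{eqn:var}). For the second, the top $r$ singular values contribute at most $2k_0$ and the others at most $k/2$. Therefore
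\[
\|M-\Mh\|_2=O\left(\sqrt{\frac{\log d}{d}}\ \min\left(\sigma_r\sqrt{k_0},\ \sigma_{r+1}\sqrt n\right)\right).
\]
The second term is their stated error up to $\sqrt{\log d}$. The first term does not depend on the dimension. Neither needs an eigengap or their $\tilde O(n^2/d^2)$ additional entries.

\subsection{Detailed Proofs}

\subsubsection{Proof of Theorem~\ref{thm:core}}
We use (\ref{eqn:split}) with $\ell_i\leq k/n$ and $\ell'_j\leq k/m$. Each exceptional event below has probability $O(d)\,e^{-c/\eta}$. Their total probability is at most $e^{-t}$ when $c_3$ is large enough.

The matrix $U^\top S_1S_1^\top U$ has dimension at most $2k$ and mean $I$. It is a sum of $d$ independent positive semidefinite terms of norm at most $2\eta$. Theorem~\ref{thm:bern} with $B=v=2\eta$ gives the first half of (i). Theorem~\ref{thm:intr} with $\rho=\tau$ and $b=2\eta$ gives the first half of (ii). The second halves are symmetric.

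For (iii), write $F=F'+F''$, where $F''$ consists of the entries of absolute value above $2^9\tau k/\sqrt{nm}$. Set $F_1=S_1^\top F'S_2$ and $F_2=S_1^\top F''S_2$.

Each row of $F$ has squared norm at most $2\tau^2k/n$, so each row of $F''$ has at most $2^{-17}m/k$ nonzero entries. Condition on a sampled row index. The corresponding row of $F_2$ has at most $2^{-17}/\eta$ nonzero entries in expectation. The squared norm of the corresponding row of $F_1$ is a sum of independent terms in $[0,2^{18}\tau^2\eta^2]$, with total mean at most $2\tau^2\eta$. The Chernoff bound and a union bound over the $d$ sampled rows give both claims about rows. The same argument applies to columns.

It remains to bound $\|F_1\|_2$. The absolute row sums of $F''$ are at most $2^{-8}\tau\sqrt{m/n}$, and its absolute column sums are at most $2^{-8}\tau\sqrt{n/m}$. Hence $\|F''\|_2\leq\tau$ and $\|F'\|_2\leq2\tau$. Theorem~\ref{thm:intr} with $\rho=2\tau$ and $b=2\eta$ gives $\|F'S_2\|_2\leq4\tau$. Condition on such an $S_2$. Let $Y$ be $F'S_2$ with every row of squared norm above $4\tau^2k/n$ set to zero. Theorem~\ref{thm:intr} with $\rho=4\tau$ and $b=2\eta$ gives $\|S_1^\top Y\|_2\leq8\tau$. When the rows of $F_1$ obey the bound just proved, no sampled row has been set to zero, so $F_1=S_1^\top Y$.

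\subsubsection{Proof of Theorem~\ref{thm:clean}}
The column space of $W_0$ lies in that of $S_1^\top U$, whose rows have squared norm at most $2\eta$. By Theorem~\ref{thm:core}(i), the row leverage scores of $W_0$ are at most $4\eta$, and the same holds for its columns. Thus the common weight $4\eta$ dominates the scores of $W_0$. In this proof, $A$ and the weighted norms refer to $W_0$ and this weight. Note that $\|F_1\|_w\leq\tau$.

Consider a round of (\ref{eqn:clean}) in which $\|W_0-X\|_w\leq32\eps$. This holds in the first round, because $\|S_1\|_2\leq\sqrt n$ gives
\[
\|W_0\|_w\leq\sqrt d\,\|W_0\|_2\leq\sqrt d\,(\|W\|_2+2\sqrt n\,\tau).
\]
Put $E=W_0-X+F_1$, so that $\|E\|_w\leq33\eps$. The matrix being thresholded is $W_0+N$, where
\[
N=F_1+B,\qquad B=\psi_\eps(E+F_2)-E.
\]
The clipping level is $\theta=4096\,\eps\eta$, and
\[
|B_{i,j}|\leq\frac{E_{i,j}^2}{4\theta}+2\theta\,\mathbf 1_{\{[F_2]_{i,j}\neq0\}}.
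\]
Every absolute row sum and column sum of $B$ is therefore at most $(33^2/4096+1/8)\eps\leq\eps/2$. Since $\eps\geq16\tau$, we obtain $\|N\|_2\leq\eps$, and for every $Y$,
\[
|\Nb Y|_w\leq\tau\|Y\|_2+\frac\eps2|Y|_w.
\]
By induction, $|\Nb^aA|_w\leq\eps^a$ for all $a$, so $N$ is $\eps$-admissible for $W_0$. By Theorem~\ref{thm:threshold}, the new iterate has weighted error at most $16\eps$, which is the hypothesis for the next round. In the last round $\eps=16\tau$. The spectral error is then at most $112\tau$, and every retained singular value exceeds $96\tau$.

\section{A Lower Bound for Every Spectrum}

Counting parameters shows that a matrix of rank $r$ needs $\Omega(rn)$ entries. This does not show that the numerical rank is the right measure, since many singular values far below $\tau$ can make $r_\tau$ large. The next theorem shows that such singular values must also be paid for.

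Fix $\sigma^*_1\geq\dots\geq\sigma^*_m\geq0$ and let $k=\sum_a(\sigma^*_a)^2/((\sigma^*_a)^2+\tau^2)$. Let $\mathcal M$ be the set of $n\times m$ matrices with $\sigma_a(M)\leq\sigma^*_a$ for all $a$ and $\mu_\tau r_\tau\leq k$.

\begin{thm}\label{thm:lower}
Assume $\sigma^*_1\geq\tau$, $k\geq2$ and $n\geq c_4$. Suppose a randomized adaptive algorithm achieves $\|M-\Mh\|_2\leq c_5\tau$ with probability at least $1/2$ for every $M\in\mathcal M$. Then it reads more than $kn/200$ entries in the worst case.
\end{thm}

\paragraph{Remark} Theorem~\ref{thm:cur}, applied at the scale $c_5\tau/1000$, reaches this accuracy on $\mathcal M$ with $O(kn\log k)$ nonadaptive queries. The two bounds differ by a factor $O(\log k)$. Some condition like $\sigma^*_1\geq\tau$ is necessary, since for $\sigma^*_1\leq c_5\tau$ the output $\Mh=0$ succeeds.

\subsection{Detailed Proof}

\paragraph{The hard distribution} Let $x_a=\min(\sigma^*_a/\tau,1)^2$ and $K=\sum_{a=2}^mx_a$. Then $k/2\leq k-1\leq K\leq2k$. Since $\sum_{a\geq2}\lfloor2mx_a/K\rfloor\geq m$, we can partition the columns into possibly empty groups $J_2,\ldots,J_m$ with
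\[
\phi_a:=|J_a|/m\leq2x_a/K.
\]
Put $b=1/(2\sqrt K)$. Draw independent uniform signs $u_1,\ldots,u_n$. Given these, draw independent signs $G_{i,a}$ with mean $bu_i$. Define
\[
M_{i,j}=\beta G_{i,a}\ \mbox{ for }j\in J_a,\qquad\beta=c_6\tau\sqrt{\frac K{nm}},\qquad c_6=\frac1{2+2c_1}.
\]
All entries have absolute value $\beta$. By (\ref{eqn:var}), $\mu_\tau r_\tau\leq nm\beta^2/\tau^2\leq k$.

Write $M=\beta b\,u\mathbf 1^\top+\beta G_0B$, where $G_0=G-\E[G\mid u]$ and the rows of $B$ are the indicators of the groups. The first term has rank one and norm $c_6\tau/2$. By Theorem~\ref{thm:norm}, $\|G_0\|_2\leq c_1\sqrt n$ with probability at least $0.9$. Since $\sigma_{a-1}(B)\leq\sqrt{2mx_a/K}$, on this event
\[
\sigma_1(M)\leq c_6(1/2+\sqrt2c_1)\tau\leq\sigma^*_1,\qquad\sigma_a(M)\leq\sqrt2c_1c_6\tau\sqrt{x_a}\leq\sigma^*_a\quad(a\geq2).
\]
Thus $M\in\mathcal M$ with probability at least $0.9$, and the algorithm succeeds on this distribution with probability at least $0.45$. We fix its random bits so that this remains true. Suppose that it makes at most $Q\leq kn/200\leq Kn/100$ queries.

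\paragraph{The posterior variance} Each query reveals one sign $G_{i,a}$. Given the queries and their answers, the rows remain independent. Let $h_i$ be the posterior mean of $u_i$. It is a martingale that starts at zero. Revealing a new sign in row $i$ moves it to $(h_i\pm b)/(1\pm h_ib)$ with probability $(1\pm h_ib)/2$. This step has variance $b^2(1-h_i^2)^2/(1-h_i^2b^2)\leq b^2$. Hence $\E\sum_ih_i^2\leq b^2Q$ at termination.

Let $y_i=\sum_a\phi_aG_{i,a}$, and let $d_i$ be the number of queries in row $i$. The groups not revealed in this row have total weight $f_i\geq1-2d_i/K$. Conditioning further on $u_i$ shows that the posterior variance $v_i$ of $y_i$ satisfies
\[
v_i\geq b^2f_i^2(1-h_i^2)\geq b^2(1-4d_i/K-h_i^2).
\]
We have $\E\sum_i(4d_i/K+h_i^2)\leq5Q/K\leq n/20$. By Markov's inequality, $\sum_iv_i\geq nb^2/2$ with probability at least $0.9$.

\paragraph{The error} Fix a transcript for which this holds, and let $y,y'$ be independent draws from the posterior. Then $\E|y-y'|^2\geq nb^2$. Given $u_i$, the unrevealed part of $y_i$ is $bf_iu_i$ plus a weighted sum of independent centered variables bounded by $2$, with squared weights summing to at most $\sum_a\phi_a^2\leq8b^2$. Hence $\E(y_i-y'_i)^4=O(b^4)$. Chebyshev's inequality gives
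\[
\Pr\{|y-y'|\leq b\sqrt n/2\}=O(1/n).
\]
Every ball of radius $b\sqrt n/4$ therefore has posterior probability $O(n^{-1/2})$, which is at most $0.1$ for $n\geq c_4$. Since $M\mathbf 1=\beta my$, with overall probability at least $0.8$ we have
\[
\|M-\Mh\|_2\geq\beta\sqrt m\,\Big|y-\frac{\Mh\mathbf 1}{\beta m}\Big|>\frac{\beta b\sqrt{nm}}4=\frac{c_6\tau}8.
\]
With $c_5=c_6/8$, this contradicts the success probability $0.45$.

\end{document}
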